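\documentclass[envcountsame,envcountsect,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\rfs}{\mathit{rfs}}
\newcommand{\cPDL}{$\mathcal{C}_{\mathrm{PDL}}$}
\newcommand{\cPDLA}{$\mathcal{C}_{\mathrm{PDL+ABox}}$}
\newcommand{\EXPTIME}{\textsc{ExpTime}}

\title{A Short Correctness Proof for\\ Optimal PDL Tableaux with ABoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Optimal PDL Tableaux}

\begin{document}
\maketitle \sloppy

\begin{abstract}
Nguyen and Sza{\l}as showed that an ABox is satisfiable w.r.t.\ a TBox in PDL
iff its ``and-or'' graph has a consistent marking. We give a short,
self-contained proof of this theorem, for their calculus and for full PDL with
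tests and nested stars. One counting lemma about cycles of static rules settles
the termination problems in both soundness and completeness, and the cases with
and without an ABox are proved together. We also derive their two complexity
results: the tableau procedures run in \EXPTIME, and instance checking is
coNP-complete in data complexity (with the TBox and the query fixed and the ABox
extensionally reduced).
\end{abstract}

\section{Introduction}

Propositional dynamic logic (PDL)~\cite{FL79,HKT00} is the modal logic of
regular programs. Its satisfiability problem is \EXPTIME-complete, and
Pratt~\cite{Pratt80} gave a tableau procedure that meets this bound. Read as a
description logic~\cite{Schild91}, PDL comes with two further problems:
satisfiability of an ABox w.r.t.\ a TBox, and instance checking. These were
first solved by encoding the ABox~\cite{DG95,DGL96}. Nguyen and
Sza{\l}as~\cite{NS} solved them directly. Their main theorem says that the input
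is satisfiable iff a certain ``and-or'' graph has a consistent marking. Their
\EXPTIME\ procedures and their coNP bound on data complexity follow from it.

The difficulty in this theorem is that the static rules, which decompose
formulas within one state, can run in cycles. While one diamond formula is being
realized, the tableau may be busy with others, and tests keep producing new
ones. Both directions of the proof have to get out of such cycles. In the arXiv
version of~\cite{NS}, with which we compare, soundness is proved by following
left derivations of a context-free grammar under four invariants, and ABoxes
need a further reduction strategy. Completeness is proved through model graphs,
built by one iterative construction for formulas and another for ABoxes. In both
directions the termination of the static phase is argued only briefly.

Other treatments change the calculus. Abate et al.~\cite{AGW} block the cycles
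by histories, and Gor\'e and Widmann~\cite{GW09} track eventualities on the fly.
Kaminski and Smolka~\cite{KS14} and Borzechowski et al.~\cite{BGH} replace the
one-step rules by decompositions of whole programs, which need correctness
proofs of their own. Nguyen's calculi for extensions of PDL~\cite{N11,N17}
compile programs into automata. Short proofs are known for the elimination of
Hintikka sets~\cite{Pratt79,KSS11}, which starts from all such sets and builds
no tableau, and for graph tableaux with simple eventualities in place of
programs~\cite{KS12}. Neither covers the theorem of~\cite{NS}.

In this paper we keep the calculus and simplify the proof. The new ingredient is
Lemma~\ref{lem:cycle}: in a strongly connected set of static rule applications,
the principal formulas of greatest test depth can only turn into one another.
Its proof is a count of these formulas. The lemma shows that a path guided by a
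model cannot cycle, which gives soundness. It also shows that every node of a
consistent marking reaches an ``and''-node. A model can then be defined outright
from the paths to ``and''-nodes, which gives completeness. No grammars, automata
or iterative model constructions are needed, and the priorities among the static
rules are never used.

The remaining ingredients are known. The calculi, the algorithms, and the notions
of marking, productive pair and saturation path are from~\cite{NS}, whose traces
are inspired by~\cite{NW96}. Our runs are a semantic form of the fulfilling
chains of~\cite{AGW}. Guiding choices by a least rank is the technique of Streett
and Emerson~\cite{SE89}. Forming states from stretches of static rules is usual
in tableau proofs (e.g.,~\cite{NW96,BGH}), and taking the largest relation that
respects the boxes is usual in elimination procedures~\cite{Pratt79,KSS11}.

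Sections~\ref{sec:pdl} and~\ref{sec:problems} recall the logic and the problems.
Sections~\ref{sec:calc} and~\ref{sec:abox} describe the two calculi and state
their soundness and completeness. Section~\ref{sec:dp} derives the complexity
results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app} contains the
new proof.

\section{Propositional Dynamic Logic}\label{sec:pdl}

Let $p$ range over propositions and $\sigma$ over atomic programs. Without loss
of generality, all formulas, including those in tests, are in negation normal
form:
\[
\begin{array}{rcl}
\varphi &::=& \top \mid \bot \mid p \mid \lnot p \mid \varphi\land\varphi
 \mid \varphi\lor\varphi \mid \dm{\alpha}\varphi \mid [\alpha]\varphi\\
\alpha &::=& \sigma \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^*
 \mid \varphi?
\end{array}
\]
A \emph{diamond} is a formula $\dm{\alpha}\varphi$, and a \emph{box} is a formula
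$[\alpha]\varphi$. The negation $\ov{\varphi}$ of $\varphi$ is obtained by
dualizing everything outside the programs. The \emph{length} $|\varphi|$ counts
the symbols other than $\lnot$, so that $|\ov{\varphi}|=|\varphi|$.

A \emph{Kripke model} $\mM$ consists of a set $\Delta^\mM$ of states, subsets
$p^\mM$ of $\Delta^\mM$, and binary relations $\sigma^\mM$ on $\Delta^\mM$. The
operators $;$, $\cup$ and ${}^*$ denote composition, union and reflexive
transitive closure, and $(\psi?)^\mM=\{(x,x)\mid x\models\psi\}$. We have
$x\models\dm{\alpha}\varphi$ (resp.\ $x\models[\alpha]\varphi$) iff
$y\models\varphi$ for some (resp.\ every) $y$ with $(x,y)\in\alpha^\mM$. The
other clauses are classical. A model \emph{validates} a set of formulas if all of
them are true at every state.

\begin{table}[t]
\centering
$\begin{array}{l@{\quad}l@{\qquad\quad}l@{\quad}l}
\hline
\text{formula} & \text{reducts} & \text{formula} & \text{reducts}\\
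\hline
\varphi\land\psi & \{\varphi,\psi\} &
\varphi\lor\psi & \{\varphi\},\ \{\psi\}\\[2pt]
{[\alpha;\beta]\varphi} & \{[\alpha][\beta]\varphi\} &
\dm{\alpha;\beta}\varphi & \{\underline{\dm{\alpha}\dm{\beta}\varphi}\}\\[3pt]
{[\alpha\cup\beta]\varphi} & \{[\alpha]\varphi,[\beta]\varphi\} &
\dm{\alpha\cup\beta}\varphi &
 \{\underline{\dm{\alpha}\varphi}\},\ \{\underline{\dm{\beta}\varphi}\}\\[3pt]
{[\psi?]\varphi} & \{\ov{\psi}\},\ \{\varphi\} &
\dm{\psi?}\varphi & \{\psi,\underline{\varphi}\}\\[3pt]
{[\alpha^*]\varphi} & \{\varphi,[\alpha][\alpha^*]\varphi\} &
\dm{\alpha^*}\varphi &
 \{\underline{\varphi}\},\ \{\underline{\dm{\alpha}\dm{\alpha^*}\varphi}\}\\[3pt]
\hline
\end{array}$
\smallskip
\caption{Reducts. Main formulas are underlined.}\label{tab}
\end{table}

The formulas listed in Table~\ref{tab} are called \emph{reducible}. Such a formula
is true at a state iff all members of one of its \emph{reducts} are true there.
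Each reduct of a diamond has a \emph{main formula}.

The \emph{Fischer--Ladner closure} $FL(X)$ is the least superset of $X$ that
contains the members of the reducts of its reducible formulas, and contains
$\varphi$ whenever it contains $\dm{\sigma}\varphi$ or $[\sigma]\varphi$. The set
$FL(\{\varphi\})$ has at most $|\varphi|$ elements. This is the standard
bound~\cite{FL79}, \cite[Lemma~6.3]{HKT00}. It is proved by induction together
with the claim that at most $|\alpha|$ formulas are obtained from
$\dm{\alpha}\psi$ or $[\alpha]\psi$ before $\psi$ is reached.

\section{The Problems}\label{sec:problems}

A \emph{TBox} $\Gamma$ is a finite set of formulas. A finite set $X$ of formulas
is \emph{satisfiable w.r.t.}~$\Gamma$ if it is true at some state of a model
validating~$\Gamma$.

An \emph{ABox} $\mA$ is a finite set of \emph{assertions} $a{:}\varphi$ and
$\sigma(a,b)$, where $a,b$ are \emph{state variables}. A model assigns a state
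$a^\mM$ to each state variable $a$ under consideration, and the two assertions
mean $a^\mM\models\varphi$ and $(a^\mM,b^\mM)\in\sigma^\mM$. The ABox is
\emph{satisfiable w.r.t.}~$\Gamma$ if its assertions hold in some model
validating~$\Gamma$.\footnote{We do not require $\Delta^\mM\neq\emptyset$. This
matters only for the empty ABox, which should be replaced by $\{a{:}\top\}$ if
non-empty models are wanted.}

\emph{Instance checking} asks whether $(\mA,\Gamma)\models\varphi(a)$, that is,
whether $\mA\cup\{a{:}\ov{\varphi}\}$ is unsatisfiable w.r.t.~$\Gamma$. For its
\emph{data complexity}, $\Gamma$, $\varphi$ and $a$ are fixed, and the input $\mA$
is \emph{extensionally reduced}: its assertions have the forms $b{:}p$ and
$\sigma(b,c)$.

\section{The Tableau Calculus for PDL}\label{sec:calc}

We recall the calculus \cPDL\ of~\cite{NS}, writing its ten decomposition rules as
one. A \emph{simple node} $v$ is a pair $(\mL(v),\rfs(v))$ of sets of formulas:
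the \emph{label} and the formulas reduced so far. There are three rules.

\begin{description}
\item[Clash.] If $\mL(v)$ contains $\bot$, or both $p$ and $\lnot p$, then $v$
gets the single successor $(\{\bot\},\emptyset)$.
\item[Reduction.] Let $\theta\in\mL(v)$ be reducible, and suppose that $\theta$ is
a diamond or $\theta\notin\rfs(v)$. For each reduct $Z$ of $\theta$, the node gets
the successor
\[ \bigl((\mL(v)\setminus\{\theta\})\cup Z,\ \rfs(v)\cup\{\theta\}\bigr). \]
We call $\theta$ the \emph{principal formula} of $v$.
\item[Transition.] For each $\dm{\sigma}\varphi\in\mL(v)$, the node gets the
successor
\[ \bigl(\{\varphi\}\cup\{\psi\mid[\sigma]\psi\in\mL(v)\}\cup\Gamma,\
   \emptyset\bigr). \]
\end{description}

Rules other than transition are \emph{static}. An \emph{``and-or'' graph for}
$(X,\Gamma)$ is generated from the root $(X\cup\Gamma,\emptyset)$ by applying one
rule instance to each node. Equal pairs are the same node (global caching), so
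the graph is finite. If a static rule is applicable to $v$, then one is applied
and $v$ is an \emph{``or''-node}. Otherwise transition is applied and $v$ is an
\emph{``and''-node}, possibly without successors. We allow any choice among the
static rules, so the priorities of~\cite{NS} are a special case. Each reduct, and
each $\dm{\sigma}\varphi$ in a transition, has its own edge.

A \emph{marking} of an ``and-or'' graph $G$ is a subgraph that contains the root,
at least one outgoing edge of each of its ``or''-nodes, and all outgoing edges of
each of its ``and''-nodes.

Let $G'$ be a subgraph of $G$. A \emph{pair} of $G'$ is $(v,\varphi)$ with $v$ a
simple node of $G'$ and $\varphi\in\mL(v)$. An edge of $G'$ from a simple node $v$
to $w$ yields the following \emph{arcs} between pairs.
\begin{itemize}
\item A reduction edge yields $(v,\theta)\to(w,\theta')$ for each diamond
$\theta\in\mL(v)$. Here $\theta'$ is the main formula of the edge's reduct if
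$\theta$ is principal, and $\theta'=\theta$ otherwise.
\item The transition edge for $\dm{\sigma}\varphi$ yields the \emph{transition
arc} $(v,\dm{\sigma}\varphi)\to(w,\varphi)$.
\end{itemize}
A \emph{trace} is a finite path of arcs. A marking is \emph{consistent} if it has
the following two properties.
\begin{description}
\item[Local consistency.] None of its nodes has the label $\{\bot\}$.
\item[Global consistency.] Each of its pairs $(v,\dm{\alpha}\varphi)$ has a
\emph{realization}, that is, a trace to a pair of the form $(w,\varphi)$.
\end{description}

\begin{theorem}[Soundness and Completeness of \cPDL~\cite{NS}]\label{thm:pdl}
Let $X$ and $\Gamma$ be finite sets of formulas. An ``and-or'' graph for
$(X,\Gamma)$ has a consistent marking iff $X$ is satisfiable w.r.t.~$\Gamma$.
\end{theorem}

The proof is in Appendix~\ref{app}.

\begin{example}\label{ex}
Let $\psi=\dm{p?}p$ and $\theta=\dm{(\psi?)^*}q$. Reducing $\theta$,
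$\dm{\psi?}\theta$ and $\psi$ in turn can produce the labels
\[ \{\theta,p\},\quad \{\dm{\psi?}\theta,p\},\quad \{\psi,\theta,p\},\quad
   \{\theta,p\}. \]
After one round $\rfs$ stops growing, and the next round is a cycle of
``or''-nodes. All these labels are satisfiable, so following satisfiable labels
need not lead to an ``and''-node.
\end{example}

\section{The Tableau Calculus for ABoxes}\label{sec:abox}

The calculus \cPDLA\ adds \emph{complex nodes}, whose sets $\mL(v)$ and $\rfs(v)$
consist of assertions. Write $a{:}Z$ for $\{a{:}\varphi\mid\varphi\in Z\}$. Complex
nodes have four rules.

\begin{description}
\item[Clash.] If $\mL(v)$ contains $a{:}\bot$, or both $a{:}p$ and $a{:}\lnot p$,
the single successor is $(\{\bot\},\emptyset)$.
\item[Reduction.] If $a{:}\theta\in\mL(v)\setminus\rfs(v)$ with $\theta$ reducible,
there is a successor $(\mL(v)\cup a{:}Z,\ \rfs(v)\cup\{a{:}\theta\})$ for each
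reduct $Z$ of $\theta$. We call $a{:}\theta$ principal.
\item[Propagation.] If $a{:}[\sigma]\varphi$ and $\sigma(a,b)$ are in $\mL(v)$ and
$b{:}\varphi$ is not, the single successor is
$(\mL(v)\cup\{b{:}\varphi\},\ \rfs(v))$.
\item[Transition.] For each $a{:}\dm{\sigma}\varphi\in\mL(v)$ there is the simple
successor
\[ \bigl(\{\varphi\}\cup\{\psi\mid a{:}[\sigma]\psi\in\mL(v)\}\cup\Gamma,\
   \emptyset\bigr). \]
\end{description}

The root of an \emph{``and-or'' graph for} $(\mA,\Gamma)$ is complex. Its label is
the union of $\mA$ and the sets $a{:}\Gamma$ for all $a$ occurring in $\mA$, and its
set $\rfs$ is empty. The graph and its markings are otherwise defined as before.
Along an edge between complex nodes, one of $\mL$ and $\rfs$ grows and neither
shrinks. Hence all paths of complex nodes are finite.

A subgraph $G'$ now also has the pairs $(u,a{:}\varphi)$, where $u$ is a complex
``and''-node of $G'$ and $a{:}\varphi\in\mL(u)$. There are two more kinds of arcs
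between pairs.
\begin{itemize}
\item There is a \emph{static arc} $(u,a{:}\theta)\to(u,a{:}\theta')$ if $\theta'$
is the main formula of a reduct of the diamond~$\theta$.
\item The edge from $u$ to $w$ for $a{:}\dm{\sigma}\varphi$, if it is in $G'$,
yields the transition arc $(u,a{:}\dm{\sigma}\varphi)\to(w,\varphi)$.
\end{itemize}
Global consistency now also requires each pair $(u,a{:}\dm{\alpha}\varphi)$ to have
a \emph{static realization}. This is a trace of static arcs that ends in
$(u,a{:}\varphi)$ or in a pair of the form $(u,a{:}\dm{\sigma}\psi)$.

\begin{theorem}[Soundness and Completeness of \cPDLA~\cite{NS}]\label{thm:abox}
Let $\mA$ be an ABox and $\Gamma$ a TBox. An ``and-or'' graph for $(\mA,\Gamma)$
has a consistent marking iff $\mA$ is satisfiable w.r.t.~$\Gamma$.
\end{theorem}

Appendix~\ref{app} proves this together with Theorem~\ref{thm:pdl}. The proof and
the algorithms use global consistency in the following form. A pair is
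\emph{productive} if a trace, possibly without arcs, leads from it to a pair whose
formula is not a diamond.

\begin{lemma}\label{lem:prod}
A marking is globally consistent iff all its pairs are productive.
\end{lemma}

\begin{proof}
An arc keeps the formula or replaces its first diamond operator by zero, one or
two diamond operators. So a trace from $\dm{\alpha}\varphi$ to a non-diamond passes
through $\varphi$, and stopping there gives a realization. At a complex node, stop
at $\varphi$ or just before the first transition arc, whichever comes first. This
gives a static realization.

Conversely, a realization leads to a shorter formula, so the pairs at simple nodes
are productive by induction on length. The same induction works at complex nodes,
since a static realization leads to a shorter formula or to a pair with an arc to
a simple node. \qed
\end{proof}

\section{Decision Procedures}\label{sec:dp}

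We now derive the complexity results of~\cite{NS}, by essentially the arguments
given there. Let $n$ be the length of the input. Fix any polynomial-time way of
selecting the rule instance for a node, and let $G$ be the resulting graph.

\subsection{Checking Satisfiability}

\begin{lemma}\label{lem:size}
$G$ has $2^{O(n)}$ simple nodes and $2^{O(n^2)}$ complex nodes. Paths of complex
nodes have length $O(n^2)$.
\end{lemma}

\begin{proof}
Apart from $\bot$, only the $O(n)$ formulas in the closure of the input occur.
Hence only $O(n^2)$ assertions occur, and each edge between complex nodes adds one
of them to $\mL$ or $\rfs$. \qed
\end{proof}

The \emph{elimination procedure} starts with $G'=G$ and, as long as possible,
deletes from $G'$ a node $v$ such that
\begin{itemize}
\item $\mL(v)=\{\bot\}$, or
\item $v$ is an ``and''-node that has lost a successor, or an ``or''-node that has
lost all its successors, or
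\item some pair at $v$ is not productive in $G'$.
\end{itemize}
It accepts iff the root remains. Algorithms 1 and $1'$ of~\cite{NS} make these
deletions in a particular order.

\begin{theorem}\label{thm:exp}
The elimination procedure decides satisfiability of $X$ w.r.t.\ $\Gamma$ in time
$2^{O(n)}$, and satisfiability of $\mA$ w.r.t.\ $\Gamma$ in time $2^{O(n^2)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prod}, no node of a consistent marking contained in $G'$ can be
deleted. So the root remains if $G$ has such a marking. Conversely, if the root
remains, then the final $G'$ is a consistent marking. Now apply
Theorems~\ref{thm:pdl} and~\ref{thm:abox}. Productivity is a reachability question,
so the time is polynomial in the size of $G$, which Lemma~\ref{lem:size} bounds.
\qed
\end{proof}

For a complex ``and''-node $u$, let $G_u$ be the part of $G$ reachable from $u$,
with root $u$. The \emph{backtracking procedure} (Algorithm $1''$ of~\cite{NS})
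tries all paths from the root to a complex ``and''-node $u$. It accepts iff
elimination accepts one of the graphs~$G_u$.

\begin{theorem}\label{thm:back}
The backtracking procedure decides satisfiability of $\mA$ w.r.t.\ $\Gamma$ in time
$2^{O(n^2)}$.
\end{theorem}

\begin{proof}
Following edges of a consistent marking from the root, we reach a complex
``and''-node $u$. The part of the marking reachable from $u$ is a consistent
marking of $G_u$. Conversely, a consistent marking of $G_u$ extends to one of $G$
by adding a path from the root to $u$, because the added nodes are complex
``or''-nodes and have no pairs. So the procedure is correct by
Theorem~\ref{thm:abox}. There are $2^{O(n^2)}$ paths, and each $G_u$ takes time
$2^{O(n)}$. \qed
\end{proof}

\subsection{Instance Checking}

\begin{theorem}
For fixed $\Gamma$, $\varphi$ and $a$, deciding $(\mA,\Gamma)\models\varphi(a)$ for
extensionally reduced ABoxes $\mA$ is in coNP. It is coNP-hard for some $\Gamma$
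and~$\varphi$.
\end{theorem}

\begin{proof}
Run the backtracking procedure on $\mA\cup\{a{:}\ov{\varphi}\}$, guessing the path
to $u$. The path has polynomial length. The assertions $b{:}p$ pass no formula to a
simple node, so simple nodes use only formulas of the fixed set
$FL(\Gamma\cup\{\ov{\varphi},\bot\})$. Thus $G_u$ has boundedly many nodes besides
$u$, and satisfiability is in NP.

Hardness is due to Schaerf~\cite{Schaerf94}. It also follows from the familiar
encoding of 3-colourability. Let $\Gamma$ consist of $p_1\lor p_2\lor p_3$ and
$\lnot p_i\lor[\sigma]\lnot p_i$ for $i=1,2,3$. Given a graph, let $\mA$ contain
$\sigma(b,c)$ for each edge $bc$. Then $(\mA,\Gamma)\models\bot(a)$ iff the graph is
not 3-colourable. \qed
\end{proof}

\section{Conclusions}\label{sec:conc}

We have reproved the soundness and completeness theorems of Nguyen and Sza{\l}as,
and their complexity results, without changing the rules or restricting the
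programs. The statements and procedures are theirs. Our contribution is the
counting lemma, which we have not found in the literature, and the proof organized
around it. The proof shows that cycles of static rules need no treatment beyond
global consistency. It also shows that an implementation may order the static rules
as it likes, provided that they all precede transition.

\appendix

\section{Soundness and Completeness of Both Calculi}\label{app}

Let $G$ be an ``and-or'' graph for $(X,\Gamma)$ or for $(\mA,\Gamma)$. We call $X$ or
$\mA$ the \emph{input}. In the first case, everything said about complex nodes and
state variables is to be skipped. Theorems~\ref{thm:pdl} and~\ref{thm:abox} follow
from Lemmas~\ref{lem:sound} and~\ref{lem:compl}.

\subsection{Runs and Cycles}

In a Kripke model $\mM$, there is a \emph{step} from $(x,\theta)$ to $(y,\theta')$ in
two cases:
\begin{itemize}
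\item $\theta=\dm{\sigma}\theta'$ and $(x,y)\in\sigma^\mM$;
\item $y=x$ and $\theta'$ is the main formula of a reduct of the diamond $\theta$,
where for $\theta=\dm{\psi?}\theta'$ we also require $x\models\psi$.
\end{itemize}
A \emph{run} is a sequence of zero or more steps that ends in some $(y,\chi)$ such
that $\chi$ is not a diamond and $y\models\chi$.

\begin{lemma}\label{lem:run}
We have $x\models\varphi$ iff there is a run from $(x,\varphi)$.
\end{lemma}

\begin{proof}
Truth is preserved backwards along steps, which gives ``if''. For ``only if'', apply
the following claim to each leading diamond operator of $\varphi$: if
$(x,y)\in\alpha^\mM$ then, for every $\xi$, steps lead from $(x,\dm{\alpha}\xi)$ to
$(y,\xi)$. We use induction on $\alpha$. Atomic programs and tests take one step. For
$\beta\cup\gamma$ and $\beta;\gamma$, take one step and use the hypothesis once and
twice, respectively. For $\beta^*$, each $(z,z')\in\beta^\mM$ gives steps from
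$(z,\dm{\beta^*}\xi)$ through $(z,\dm{\beta}\dm{\beta^*}\xi)$ to
$(z',\dm{\beta^*}\xi)$, and a last step leads from $(y,\dm{\beta^*}\xi)$ to $(y,\xi)$.
\qed
\end{proof}

\begin{lemma}[Counting]\label{lem:cycle}
Let $C$ be a strongly connected subgraph of $G$ with at least one edge, whose nodes
are simple and expanded by reduction. Then there is a non-empty set $S$ of diamonds,
each principal at some node of $C$, such that whenever an edge of $C$ reduces a member
of $S$, the main formula of its reduct is in~$S$.
\end{lemma}

\begin{proof}
Every edge of $C$ lies on a cycle, so a quantity that is monotone along the edges of
$C$ is constant. In particular $\rfs$ is constant. Reducing a non-diamond enlarges
$\rfs$, so all principal formulas in $C$ are diamonds.

The \emph{depth} of a formula is the nesting depth of its tests. In a reduct of a
diamond $\theta$, the main formula is no deeper than $\theta$, and the other member,
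if any, is strictly less deep. Let $S$ consist of the principal formulas of $C$ of
greatest depth, and consider the number $|\mL(v)\cap S|$. An edge that reduces a
formula outside $S$ leaves this number unchanged. An edge that reduces a member of $S$
removes that member, and the only member of $S$ it can add is the main formula. So the
number never increases, and hence is constant. In the second case the main formula must
therefore be in~$S$. \qed
\end{proof}

In Example~\ref{ex} we have $S=\{\theta,\dm{\psi?}\theta\}$. The third principal
formula, $\psi$, is realized and created anew in every round.

\subsection{Soundness}

\begin{lemma}[Soundness]\label{lem:sound}
If the input is satisfiable w.r.t.\ $\Gamma$, then $G$ has a consistent marking.
\end{lemma}

\begin{proof}
Let $\mM$ validate $\Gamma$ and satisfy the input. If $x\models\varphi$, the
\emph{rank} of $\varphi$ at $x$ is the length of a shortest run from $(x,\varphi)$. For
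each state $x$ and each reducible $\theta$ true at $x$, fix a reduct $Z(x,\theta)$ true
at $x$. If $\theta$ is a diamond, take the reduct used by the first step of a shortest
run, so that its main formula has smaller rank at $x$ than~$\theta$.

If the root is complex, follow a path from it, choosing the reduct $Z(a^\mM,\theta)$
whenever $a{:}\theta$ is principal. All labels on this path hold in $\mM$, so it meets
no clash and ends in a complex ``and''-node~$u$.

Let $G'$ be the subgraph induced by this path and by all simple nodes whose label is
true at some state of $\mM$. The successors of an ``and''-node of $G'$ are such simple
nodes, because $\mM$ validates $\Gamma$. Every ``or''-node of $G'$ has a successor in
$G'$. So $G'$ is a locally consistent marking. By Lemma~\ref{lem:prod}, it remains to
show that its pairs are productive.

Let $v$ be simple and $x\models\mL(v)$. The \emph{$x$-path} from $v$ chooses the reduct
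$Z(x,\theta)$ whenever $\theta$ is principal, and stops at an ``and''-node. Its labels
are true at $x$, so it lies in $G'$ and meets no clash. It does stop. Otherwise it would
contain a cycle, and Lemma~\ref{lem:cycle} would give a non-empty set $S$ with no member
of least rank at~$x$.

We show, for all such $v$ and $x$ and all $\theta\in\mL(v)$, that $(v,\theta)$ is
productive, by induction on the rank of $\theta$ at $x$. We may assume that $\theta$ is
a diamond. Trace $\theta$ along the $x$-path. If it becomes principal, the trace passes
to a formula of smaller rank at $x$, and the hypothesis applies. Otherwise $\theta$
reaches the final ``and''-node, and so has the form $\dm{\sigma}\theta'$. Let
$(y,\theta')$ follow $(x,\theta)$ in a shortest run. The transition arc leads to a pair
$(w,\theta')$ with $y\models\mL(w)$, and the hypothesis applies again.

Finally, $(u,a{:}\theta)$ is productive by induction on the rank of $\theta$ at $a^\mM$.
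If $\theta=\dm{\sigma}\theta'$, an arc leads to a pair at a simple node. If $\theta$ is
a reducible diamond, then $a{:}\theta\in\rfs(u)$, so $a{:}\theta$ was principal on the
chosen path. Hence $a{:}Z(a^\mM,\theta)\subseteq\mL(u)$, and a static arc leads to a
formula of smaller rank. \qed
\end{proof}

\subsection{Completeness}

Let $G'$ be a consistent marking of $G$. By Lemma~\ref{lem:prod}, all its pairs are
productive. By local consistency, none of its nodes is expanded by a clash rule. A
\emph{saturation path} is a path in $G'$ that consists of zero or more ``or''-nodes
followed by one ``and''-node.

\begin{lemma}\label{lem:sat}
A saturation path starts at every node of $G'$.
\end{lemma}

\begin{proof}
Suppose that no ``and''-node is reachable from $v$ in $G'$. Take a strongly connected
component $C$ of $G'$ that is reachable from $v$ and that no edge of $G'$ leaves. Its
nodes are ``or''-nodes, so it has an edge. They are simple, since complex nodes lie on
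no cycle. Let $S$ be given by Lemma~\ref{lem:cycle}. A trace that starts in $C$ with a
member of $S$ stays in $C$ and in $S$. This contradicts productivity. \qed
\end{proof}

We now define a model $\mM$. A \emph{segment} is a saturation path that starts at a
simple node which is the root or a successor of an ``and''-node. Every segment $x$ is a
state of $\mM$ (there may be infinitely many), and $H(x)$ is the union of the labels on
$x$. If the root is complex, fix one saturation path from it and call its last node $u$.
Every state variable $a$ of $\mA$ is then a further state, with $a^\mM=a$ and
$H(a)=\{\varphi\mid a{:}\varphi\in\mL(u)\}$. The \emph{path of} a state is the segment
itself or this fixed path, respectively. Put
\[
p^\mM=\{x\mid p\in H(x)\},\qquad
\sigma^\mM=\{(x,y)\mid \psi\in H(y)\text{ for all }[\sigma]\psi\in H(x)\}.
\]

Every state $x$ has the following properties. For $x=a$, formulas in nodes are to be read
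with the prefix $a$.
\begin{enumerate}
\item[(1)] $H(x)$ includes a reduct of each of its reducible members.
\item[(2)] $H(x)$ contains neither $\bot$ nor both $p$ and $\lnot p$.
\item[(3)] If the last node of the path of $x$ has an edge for $\dm{\sigma}\varphi$ that
leads to the first node of a segment $y$, then $(x,y)\in\sigma^\mM$.
\end{enumerate}
Indeed, the path of $x$ starts with $\rfs=\emptyset$. So a member of $H(x)$ that is never
principal on the path is in the label of the last node and not in its set $\rfs$. No static
rule applies to that node, which gives (1) and (2). In particular, every
$[\sigma]\psi\in H(x)$ is in the last label, which gives~(3).

\begin{lemma}\label{lem:truth}
If $\varphi\in H(x)$ then $x\models\varphi$.
\end{lemma}

\begin{proof}
We use induction on $|\varphi|$, for all $x$ at once. Constants and literals are covered
by (2), and $\land$ and $\lor$ by (1).

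For the modal cases, consider a diamond $\dm{\alpha_1}\dots\dm{\alpha_k}\chi$, where $\chi$
is not a diamond. Repeatedly passing to a main formula or deleting a leading $\dm{\sigma}$
yields only formulas $\dm{\beta_1}\dots\dm{\beta_m}\chi$ in which each $\beta_j$ is a
subprogram of some $\alpha_i$. So the tests met on the way, and the non-diamond finally
reached, are shorter than the original diamond.

\emph{Let $\varphi$ be a box}, and suppose that $x\models\ov{\varphi}$. By
Lemma~\ref{lem:run} there is a run from $(x,\ov{\varphi})$. We claim that
$\ov{\theta}\in H(y)$ for every $(y,\theta)$ on this run. This holds at the start. A step
for $\sigma$ preserves it by the definition of $\sigma^\mM$. A step from $\theta$ to
$\theta'$ for $;$, $\cup$ or ${}^*$ preserves it by (1), since the only reduct of
$\ov{\theta}$ contains $\ov{\theta'}$. At a step from $(y,\dm{\psi?}\theta')$ we have
$y\models\psi$. So $\ov{\psi}\notin H(y)$ by the induction hypothesis, and
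$\ov{\theta'}\in H(y)$ by (1). Thus the run ends in some $(y,\chi)$ with $y\models\chi$ and
$\ov{\chi}\in H(y)$, contrary to the induction hypothesis.

\emph{Let $\varphi$ be a diamond.} We first find a trace from $\varphi$ to a non-diamond.
If $x=a$, use the productivity of $(u,a{:}\varphi)$. If $x$ is a segment, start at a node of
$x$ whose label contains $\varphi$ and follow the arcs along $x$. If the formula is still a
diamond at the last node of $x$, continue by productivity.

The trace can leave the path of $x$ only by a transition arc. If it does, take the path of
$G'$ that it follows after this arc, prolong it to an ``and''-node by Lemma~\ref{lem:sat},
and cut it after every ``and''-node. The pieces are segments. Now replace each node of the
trace by its state, that is, by $x$ before the first transition arc and by the current piece
after it. Drop the prefixes $a$. The result is a sequence that starts with $(x,\varphi)$ and
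whose members $(y,\theta)$ satisfy $\theta\in H(y)$.

Up to repetitions, this sequence is a run. Transition arcs become steps by (3). Every other
arc keeps the state, and either repeats the formula or passes to a main formula. When it
passes from $(y,\dm{\psi?}\theta')$ to $(y,\theta')$, we have $\psi\in H(y)$ by (1), and so
$y\models\psi$ by the induction hypothesis. The last formula is true at its state, again by
the induction hypothesis. Hence $x\models\varphi$ by Lemma~\ref{lem:run}. \qed
\end{proof}

\begin{lemma}[Completeness]\label{lem:compl}
If $G$ has a consistent marking, then the input is satisfiable w.r.t.~$\Gamma$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:truth}. Every $H(x)$ includes $\Gamma$, so $\mM$ validates $\Gamma$.
If the input is $X$, then $X$ is true at any segment starting at the root, and one exists by
Lemma~\ref{lem:sat}. If the input is $\mA$, then $\mA\subseteq\mL(u)$, so its assertions
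$a{:}\varphi$ hold. Its assertions $\sigma(a,b)$ hold by the definition of $\sigma^\mM$,
because propagation is not applicable to~$u$. \qed
\end{proof}

\end{document}
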